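# Stability Forces Hierarchy: The Capacity of Selective Inhibition in Random Linear-Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective inhibition stabilizes a large network by silencing everything outside a stable subnetwork. We ask how large that subnetwork can be, and what large stable networks look like. We consider random linear-threshold networks without self-connections, with or without Dale's law. Each synapse is present with a fixed probability $p\in(0,1)$, and its weight has a fixed law with bounded support and bounded density. We show that an $n$-node network has a unique equilibrium for every input with probability $n!\,(1-p)^{n(n-1)/2}\lambda^{n+o(n)}$, for a constant $\lambda$. Given this event, with high probability it retains order $n^2$ synapses, yet deleting $O(n)$ of them makes it feedforward. The largest subnetwork that is globally exponentially stable for all constant inputs has, with high probability, $2\log n/\log\frac1{1-p}+O(1)$ nodes. For each of the standard matrix tests of stability, the corresponding size is concentrated on two values. Examples show that the probability formula can fail for discrete or unbounded weights.

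## I. Introduction

A brain region contains many more neuronal populations than any one task requires. In the framework of Nozari and Cortés [1], a higher region silences the irrelevant populations, and the resulting network inherits the stability properties of those left active. Their simulations show that a random network rapidly loses these properties as it grows [1, Fig. 5]. They accordingly suggest that selective inhibition keeps only a bounded number of populations active [1, Rem. V.8].

Those simulations concern a *typical* set of populations. The higher region, however, can choose among exponentially many sets, so its capacity is determined by the rare ones. A network might be stable because its synapses are few, because they are weak, because excitation and inhibition cancel, or because it has no loops. We determine which of these mechanisms prevails, and how many active nodes it supports.

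### Literature Review

The matrix conditions we study are those of [1]. Total Hurwitzness, conjectured there to characterize global stability, has been shown not to be sufficient [2]. Our capacity estimate does not need an exact characterization.

The stability of typical random matrices has been studied since May [3]; see [4] for sparse networks and the role of sign patterns. The probability that a large symmetric Gaussian matrix is definite is computed in [5]. The scarcity of loops in empirical networks has been related to their spectra and stability in [6]. These works concern the spectrum of one matrix, whereas stability for all inputs constrains all $2^n$ principal submatrices.

The closest results are combinatorial. The largest induced acyclic subgraph of a random digraph is estimated in [7], [8]. This yields a lower bound on the capacity, but no upper bound. Bollobás and Thomason [9] use regularity to estimate probabilities of hereditary graph properties up to factors $e^{o(n^2)}$, and our Lemma IV.2 follows that approach. Kühn, Osthus, Townsend and Zhao [10] show that almost all oriented graphs without a directed cycle of a given length have $o(n^2)$ backward edges in an optimal ordering, and conjecture that the order is $n$. We borrow their use of optimal orderings. Our problem has no forbidden subgraph, since every digraph is stable when its weights are small enough.

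### Statement of Contributions

All results hold under Assumption 1 below, which fixes the connection probability and requires bounded weights with a bounded density. First, we determine the probability of uniqueness of equilibria, and of each stronger matrix test in Definition II.1, up to a factor $e^{o(n)}$ in terms of a single constant. We also show that networks passing any of these tests are typically $O(n)$ synapses away from feedforward (Theorem IV.8). Second, we locate the largest stable subnetwork up to an additive constant, and up to one node for each matrix test (Theorem V.1). The signs and strengths of the synapses and the choice of test affect only the additive constant. We know of no earlier determination of even the leading order of the probability or of the capacity.

## II. Preliminaries

### Notation

The entry $w_{ij}$ is the weight of the synapse from $j$ to $i$, and $W_X$ is the principal submatrix on a node set $X$. We let $\phi(W)$ be the least number of synapses whose deletion leaves no directed cycle. Intervals consist of integers, $[n]=\{1,\dots,n\}$, and $3J$ is the interval $J$ extended by $|J|$ on each side. We write $U<V$ if every element of $U$ precedes every element of $V$. For a set $F$ of pairs of nodes, $e_F(J)$ counts its pairs inside $J$ and $\deg_F(v)$ counts those containing $v$. Constants may depend on the law of the network and on parameters fixed earlier, but never on $n$. *With high probability* means with probability tending to one as $n\to\infty$.

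### Matrix Analysis

We write $\mathcal P$ for the matrices with positive principal minors and $\mathcal H$ for those with Hurwitz principal submatrices. As in [1], $W\in\mathcal L$ means that the matrices $-I+\Sigma W$, with $\Sigma$ diagonal and binary, have a common quadratic Lyapunov function.

**Definition II.1 (Stability classes).** A Borel family $\mathcal C$ of square matrices, invariant under relabeling of nodes, is a *stability class* if

1. it contains the $1\times1$ zero matrix;
2. it contains every block-triangular matrix whose diagonal blocks lie in $\mathcal C$;
3. $W\in\mathcal C$ implies $I-W\in\mathcal P$.

The acyclic matrices form the smallest stability class. Each of the conditions
$$\rho(|W|)<1,\qquad W\in\mathcal L,\qquad -I+W\in\mathcal H,\qquad I-W\in\mathcal P$$
defines another. Property 3 is [1, Lem. II.3]. Property 2 is immediate except for $\mathcal L$, where one uses the Lyapunov matrix $\operatorname{diag}(P_1,\varepsilon P_2)$, with $\varepsilon$ small on the downstream block.

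**Lemma II.2 (Sign reversal [11]).** $I-W\notin\mathcal P$ if and only if some $x\ne0$ satisfies $x_a(Wx)_a\ge x_a^2$ for all $a$.

Suppose $W=A\operatorname{diag}(s)$ with $s\in\{\pm1\}^n$, and put $y_a=s_ax_a$. We call $y_a$ the *output* of node $a$ and $(Ay)_a$ its *field*. A node is *sustained* if $y_a=0$, or if its field has the sign of $s_ay_a$ and modulus at least $|y_a|$. Thus a nonzero $y$ that sustains every node proves $I-W\notin\mathcal P$.

### Covering by Intervals

We use the Vitali covering lemma and the associated maximal inequality.

**Lemma II.3 (Covering).**

1. Every finite family of intervals has a disjoint subfamily such that each original interval lies in $3J$ for a selected $J$ that is at least as long.
2. If $f\ge0$ is finitely supported on $\mathbb Z$, at most $3\|f\|_1/\eta$ points lie in an interval on which the mean of $f$ exceeds $\eta$.

*Proof.* For the first claim, select intervals greedily in order of decreasing length. For the second, apply the first to the intervals in question. ∎

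## III. Problem Formulation

Consider the linear-threshold dynamics
$$\tau\dot x=-x+[Wx+d]_0^\infty ,\tag{1}$$
where $[\cdot]_0^\infty$ is the componentwise positive part. It has a unique equilibrium for every $d$ if and only if $I-W\in\mathcal P$ [12], [1, Thm IV.1]. We call $W$ *GES* if (1) has a globally exponentially stable equilibrium for every constant $d$. An acyclic network is GES, since its nodes converge one after another. Hence
$$W\text{ acyclic}\ \Rightarrow\ W\text{ GES}\ \Rightarrow\ I-W\in\mathcal P.\tag{2}$$

Given enough inhibitory channels, silencing the complement of $X$ by feedback achieves one of the four matrix conditions above exactly when $W_X$ satisfies it [1, Thm V.3]. For feedforward inhibition of monotonically bounded networks, the same holds for global exponential stability [1, Thm V.2]. We therefore define the *capacity*
$$\kappa_{\mathcal C}(W)=\max\{|X|:W_X\in\mathcal C\},$$
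and define $\kappa_{\rm GES}$ likewise.

**Assumption 1.** Fix $p\in(0,1)$, $q=1-p$, $M\ge1$, and a law $\nu$ on $[-M,M]$ with density at most $M$. The weight matrix is $W=A\operatorname{diag}(s)$. The diagonal of $A$ is zero, and its other entries are i.i.d. with law $\mu=q\delta_0+p\nu$. The signs $s_j\in\{\pm1\}$ are i.i.d., with any fixed law, and independent of $A$.

Taking $s_j\equiv1$ gives i.i.d. weights. Taking $\nu$ on the positive axis gives Dale's law with any proportion of inhibitory nodes. This includes the log-normal weights of [1, Fig. 5] after truncation at an arbitrary fixed level.

We address two problems: (i) find $P_n=\mathbb P(W\in\mathcal C)$ and describe $W$ given this event; (ii) find the capacity.

## IV. The Structure of Stable Networks

### A. Backward Synapses

Let $B=\{(i,j):i<j,\ w_{ij}\ne0\}$ be the set of backward synapses. We call $(i,j)\in B$ an *edge*, with *head* $i$, *tail* $j$ and *span* $[i,j]$. The minimum of $|B|$ over all labelings is $\phi(W)$. Define
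$$\mathcal E=\{I-W\in\mathcal P\ \text{ and }\ |B|=\phi(W)\}.$$
Let $\mathbb P_B$ be the law of $W$ given $B$ and $s$; all our bounds are uniform in $s$. Under $\mathbb P_B$ the entries of $A$ are independent. Forward entries have law $\mu$, entries in $B$ have law $\nu$, and the others vanish.

We will show that $\mathbb P_B(\mathcal E)$ is small enough to outweigh the number of choices of $B$. Both quantities are measured by one statistic.

The *scale* of $(i,j)$ is the power of two $m$ with $m\le j-i<2m$. A *head star* consists of all edges with a given head and scale. *Tail stars* are defined likewise. A star of scale $m$ has at most $m$ edges. If the larger of the two stars of an edge has $D$ edges, the *level* of that edge is the integer $\ell\ge1$ with
$$2^{-\ell}m<D\le2^{1-\ell}m.$$
Let $b_\ell$ count the edges of level $\ell$, and put $T(B)=\max_\ell\ell^3b_\ell$. Then
$$|B|\le\textstyle\sum_\ell\ell b_\ell\le2T(B).\tag{3}$$

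**Lemma IV.1 (Counting backward sets).** At most $e^{4n+17t}$ sets $B$ satisfy $T(B)\le t$.

*Proof.* Assign each edge to the larger of its stars, breaking ties toward the head. Let $\omega(B)=\prod(d/4m)^{2d}$, where the product runs over the stars that receive $d\ge1$ edges.

A star of size $D$ satisfies $(m/d)^d\le(m/D)^de^D$, and the star sizes sum to $2|B|$. By (3),
$$\omega(B)^{-1/2}\le4^{|B|}\,2^{\sum\ell b_\ell}\,e^{2|B|}\le e^{17T(B)/2}.$$
On the other hand,
$$\sum_{d=1}^m\binom md\Big(\frac d{4m}\Big)^{2d}\le\sum_{d=1}^m\Big(\frac d{4m}\Big)^d\le\frac1m .$$
The assigned sets determine $B$, so $\sum_B\omega(B)\le\prod_m(1+1/m)^{2n}\le e^{4n}$, the product being over powers of two. ∎

### B. Three Obstructions to Stability

The lemmas of this subsection are proved in the Appendix. The first excludes dense recurrence.

**Lemma IV.2 (Dense recurrence).** For all $\epsilon,K>0$ there is $n_0$ with the following property. If $n\ge n_0$, then given $s$ and any digraph of synapses with $\phi\ge\epsilon n^2$, the probability that $I-W\in\mathcal P$ is at most $e^{-Kn^2}$.

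Sparse recurrence is excluded by local tests. Each test uses two loops, because under Dale's law one loop may provide only negative feedback, which is compatible with $I-W\in\mathcal P$ at any gain.

**Definition IV.3 (Tests).** A *test* is a node set $X$, with some of its pairs declared *fresh*, of one of two types.

1. An *edge test of size $h$* is $X=\{i,i',j,j'\}\cup Z$. Here $(i,j),(i',j')\in B$ have four distinct endpoints, $\{i,i'\}<Z<\{j,j'\}$, and $|Z|=h^2$. No pair in $X$ that meets $Z$ belongs to $B$. These pairs, together with $\{i,j\}$ and $\{i',j'\}$, are fresh. The test is *passed* if $I-W_X\in\mathcal P$.
2. A *hub test of size $k$* is $X=\{i,i'\}\cup Z$, with $i\ne i'$ outside $Z$. Here $Z$ is a disjoint union of $k$-sets $U,U',V,V'$ with $U\cup U'<V\cup V'$, and $e_B(Z)=0$. The *spokes* are the entries $a_{ui},a_{u'i'},a_{iv},a_{i'v'}$ for $u\in U$, $u'\in U'$, $v\in V$, $v'\in V'$. The pairs carrying spokes and the pairs inside $Z$ are fresh. The test is *passed* if all spokes are nonzero and $I-W_X\in\mathcal P$.

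The next two bounds hold under $\mathbb P_B$, conditionally on any values of the entries on non-fresh pairs.

**Lemma IV.4 (Edge tests).** There is $c>0$ such that, for large $h$, an edge test of size $h$ is passed with probability at most $e^{-ch}$.

**Lemma IV.5 (Hub tests).** For every $K>0$ there is $k$ such that a hub test of size $k$ is passed with probability at most $e^{-Kk}$.

A sequence of tests is a *chain* if no fresh pair of a test lies inside an earlier test. By successive conditioning, the probability of passing a whole chain is at most the product of the individual bounds.

### C. The Cost of Recurrence

**Proposition IV.6 (Cost of a backward set).** For every $K>0$ there is $C\ge1$ such that $T(B)\ge Cn$ implies $\mathbb P_B(\mathcal E)\le e^{-KT(B)}$.

*Proof.* Let $\ell$ attain $T=T(B)$ and put $b=b_\ell=T/\ell^3$. We distinguish two cases according to a large constant $\ell_0=\ell_0(K)$.

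***Case 1: $\ell\ge\ell_0$.*** Put $\beta=2^{1-\ell}$ and $k=\ell^8$. Every level-$\ell$ edge has scale at least $1/\beta$. At scale $m$, a node is the head of at most $\beta m$ level-$\ell$ edges, and the tail of at most $\beta m$.

We claim that a maximal chain of edge tests of size $\ell^4$ has at least $b/12$ members. Lemma IV.4 then gives $\mathbb P_B(\mathcal E)\le e^{-c\ell T/12}\le e^{-KT}$.

Suppose the chain is shorter. Let $F$ consist of $B$ and all pairs inside its tests, so $|F|\le k^2b$ by (3). Each test contains at most six edges. Hence at least $b/2$ level-$\ell$ edges lie in no test, and we call these *unused*. Call a level-$\ell$ edge $(i,j)$ of scale $m$ *blocked* if
$$\deg_F(i)+\deg_F(j)>\frac m{1000}\qquad\text{or}\qquad e_F([i,j])>\Big(\frac m{100k}\Big)^2 .$$

An edge of the first kind has an endpoint $v$ with $m<2000\deg_F(v)$. Summing over scales, $v$ accounts for $O(\beta\deg_F(v))$ such edges. For the second kind, apply Lemma II.3(1) to the spans. A selected span $J$ accounts for edges with head in $3J$ and scale at most $|J|$. There are at most $6\beta|J|^2=O(\beta k^2e_F(J))$ of them. So $O(\beta k^4b)$ edges are blocked, with an absolute implied constant. For large $\ell_0$, at least $b/4$ edges are therefore unused and unblocked.

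For such an edge $e=(i,j)$, of scale $m_e$, let $G_e$ be the set of nodes $z$ such that

- $z-i\ge m_e/3$ and $j-z\ge m_e/3$;
- in every interval containing $z$, at most a quarter of the nodes are $F$-neighbors of $i$ or $j$.

Lemma II.3(2) gives $|G_e|\ge m_e/3-1-12m_e/1000\ge m_e/4$. Since $b\ge n/\ell^3$, some node $z$ satisfies
$$\sum_{e:\,z\in G_e}\frac1{m_e}\ge\frac1{16\ell^3}.$$
The edges in this sum with a given endpoint $v$ have $|z-v|/2<m_e\le3|z-v|$. They occupy at most three scales and contribute at most $3\beta$. As $6\beta<1/(16\ell^3)$, the sum contains two edges with four distinct endpoints.

Let $m$ be the smaller of their scales. The nodes at distance less than $m/3$ from $z$ lie after both heads and before both tails. At least $m/4$ of them are $F$-adjacent to none of the four endpoints. Draw $k$ of these independently and uniformly. The expected number of coinciding or $F$-adjacent pairs is at most $2k^2/m+16/10^4<1$. A draw without such pairs extends the chain, a contradiction.

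***Case 2: $\ell<\ell_0$.*** Put $\beta=2^{-\ell_0}$ and $K'=8\ell_0^3K$. Take $k$ from Lemma IV.5 for the exponent $300(K'+2)/\beta$. We then choose, in this order, $\eta$ small, $\epsilon$ small, $m_0$ large, and $C=8\ell_0^3m_0$.

Call a star of scale $m$ *heavy* if it has at least $\beta m$ edges. Every level-$\ell$ edge lies in a heavy star. We may assume that half of them lie in heavy head stars. Indeed, transposing $A$ and reversing the labels exchanges heads with tails and preserves $\mathcal E$, because $\det(I-A_X^\top\operatorname{diag}(s)_X)=\det(I-W_X)$.

For a node $i$ with a heavy head star, let $m_i$ be the largest scale of such a star. Then $\sum_i2m_i\ge b/2$. Call $i$ a *hub* if $m_i\ge m_0$, and call $m_i$ its *mass*. The total mass of the hubs satisfies
$$S\ge\frac{T}{4\ell_0^3}-m_0n\ge\frac T{8\ell_0^3}\ge m_0n .$$
It suffices to prove $\mathbb P_B(\mathcal E)\le e^{-K'S}$. Put $J_i=[i,i+2m_i-1]\cap[n]$, so that $m_i<|J_i|\le2m_i$.

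*Step 1: crowded hubs.* A hub is *crowded* if $J_i$ lies in an interval $J\subseteq[n]$ with $e_B(J)\ge\epsilon|J|^2$. Suppose the crowded hubs have mass at least $S/2$, and apply Lemma II.3(1) to these intervals. A selected $J$ accounts for at most $3|J|$ hubs, each of mass at most $|J|$. Hence $\sum|J|^2\ge S/6$.

On $\mathcal E$ the labeling is optimal within every interval, so $\phi(W_J)=e_B(J)$. Condition on the digraph of synapses and apply Lemma IV.2, with exponent $6K'$, to each of these disjoint intervals. This gives the required bound. From now on, the uncrowded hubs have mass at least $S/2$.

*Step 2: reserving spokes.* Let $j_1<\dots<j_D$ be the tails in the star of scale $m_i$ at hub $i$, and let $d=\lfloor D/3\rfloor\ge\beta m_i/4$. Let $V_i$ consist of the last $d$ tails. Let $G_i$ be the set of nodes strictly between $j_d$ and $\min V_i$, so $|G_i|\ge d$.

On $\mathcal E$, hub $i$ sends synapses to some $d$-set $U_i\subseteq(i,j_d]$. Otherwise, moving $i$ just after $j_d$ would decrease $|B|$. There are at most $2^{2S}$ choices of all the sets $U_i$. Fix one, and call the pairs $\{i,a\}$ with $a\in U_i\cup V_i$ *reserved* by $i$. A pair can only be reserved by its smaller element.

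Consider hub tests of size $k$ at hubs $i,i'$ such that $U\subseteq U_i$, $V\subseteq V_i$, $U'\subseteq U_{i'}$, $V'\subseteq V_{i'}$, and no pair inside $Z$ is reserved. We claim that a maximal chain of these has at least $\beta S/(300k)$ members. Lemma IV.5 and a union bound over the sets $U_i$ then give
$$\mathbb P_B(\mathcal E)\le2^{2S}e^{-(K'+2)S}\le e^{-K'S}.$$

*Step 3: discarding hubs.* Suppose the chain is shorter. Let $F$ consist of $B$, the reserved pairs, and all pairs inside tests. Then $|F|\le C_1S$, where $C_1$ depends only on $\ell_0$ and $k$.

Each test contains at most $8k+1$ reserved pairs, so fewer than $\beta S/32$ reserved pairs are used. Discard the hubs with more than $\beta m_i/8$ used reserved pairs. Their mass is at most $S/4$.

Also discard the uncrowded hubs with $e_F(3J_i)>\eta^2m_i^2$. To bound their mass, apply Lemma II.3(1) to the intervals $3J_i$. The hubs $i'$ accounted for by a selected $3J_i$ have $J_{i'}$ inside an interval of length at most $18m_i$ that contains $J_i$. Each is the head of at least $\beta m_{i'}$ edges there. Since $i$ is uncrowded, their mass is at most
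$$324\,\epsilon m_i^2/\beta\le324\,\epsilon\,e_F(3J_i)/(\beta\eta^2).$$
The total is at most $S/8$ for small $\epsilon$. Uncrowded hubs of mass at least $S/8$ remain.

*Step 4: extending the chain.* For a remaining hub $i$ and $a\in3J_i$, let $f_i(a)$ be the number of $F$-neighbors of $a$ in $J_i$. Set $f_i=0$ elsewhere, so $\|f_i\|_1\le2\eta^2m_i^2$. Remove from $G_i$ every node lying in an interval on which the mean of $f_i$ exceeds $\eta m_i$. By Lemma II.3(2), at most $6\eta m_i$ nodes are removed, leaving at least $\beta m_i/8$.

These reduced sets have total size at least $\beta S/64>n$. Two of them, belonging to hubs $i$ and $i'$, therefore share a node $z$. Assume $|J_{i'}|\le|J_i|$, so $J_{i'}\subseteq3J_i$. By the choice of $z$, each of
$$J_i\times J_i,\qquad J_i\times J_{i'},\qquad J_{i'}\times J_{i'}$$
has $F$-density at most $\eta$.

In each of $U_i,V_i,U_{i'},V_{i'}$, the nodes whose reserved pair is unused make up at least a fraction $\beta/16$ of the corresponding interval. Draw $k$ such nodes independently from each set. Some drawn pair lies in $F$ with probability at most $\binom{4k}2\eta(16/\beta)^2\le1/2$. A repetition, or a draw of $i$ or $i'$, has probability $O(k^2/(\beta m_0))<1/2$. Since $U_i\cup U_{i'}<\{z\}<V_i\cup V_{i'}$, some draw extends the chain, a contradiction. ∎

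**Theorem IV.7 (Cost of recurrence).** Under Assumption 1, for every $K>0$ there is $C$ such that, for all $n\ge1$ and $t\ge0$,
$$\mathbb P\big(I-W\in\mathcal P,\ \phi(W)\ge t\big)\le n!\,q^{\binom n2}e^{Cn-Kt}.$$

*Proof.* A given $B$ occurs with probability $q^{\binom n2}(p/q)^{|B|}$. A union bound over labelings, together with (3), bounds the left side by
$$n!\,q^{\binom n2}e^{-Kt}\sum_B(e^K/q)^{2T(B)}\,\mathbb P_B(\mathcal E).$$
Apply Proposition IV.6 with exponent $18+2K+2\log(1/q)$, and let $C_0$ be the resulting constant. By Lemma IV.1, the terms with $T(B)<C_0n$ sum to $e^{O(n)}$. The others sum to at most $e^{4n}\sum_{T\ge1}e^{-T}$. ∎

### D. Probability and Shape of Stable Networks

**Theorem IV.8 (Stability forces hierarchy).** Let Assumption 1 hold and let $\mathcal C$ be a stability class.

1. There is $\lambda_{\mathcal C}\in[p,\infty)$ such that $P_n=n!\,q^{\binom n2}\lambda_{\mathcal C}^{\,n+o(n)}$, where the last factor means $\lambda_{\mathcal C}^n e^{o(n)}$.
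2. There is $C$ such that $\mathbb P(\phi(W)\ge Cn\mid W\in\mathcal C)\le e^{-n}$ for all $n$.
3. Given $W\in\mathcal C$, with high probability there are $(p/2+o(1))n^2$ synapses.

*Proof.* Put $z_n=P_n/(n!\,q^{\binom n2})$. For each labeling, consider the event that there is no backward synapse and every node projects to the next. These $n!$ events are disjoint, so $z_n\ge p^{n}$. Theorem IV.7 now gives $z_n\le e^{O(n)}$ and claim 2.

Let $n=n_1+n_2$. Let $Y$ count the $n_1$-sets $X$ such that $W_X,W_{X^c}\in\mathcal C$ and no synapse runs from $X^c$ to $X$. Then $\mathbb EY=n!\,q^{\binom n2}z_{n_1}z_{n_2}$, and $Y>0$ implies $W\in\mathcal C$.

Given that $X$ is counted, a set $X'$ with $|X'\setminus X|=d$ is counted only if there is no synapse from $X\setminus X'$ to $X'\setminus X$. This has conditional probability $q^{d^2}$. Hence
$$\mathbb EY^2\le\mathbb EY\sum_{d\ge0}n^{2d}q^{d^2}=\mathbb EY\,e^{O(\log^2n)},$$
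and the Cauchy–Schwarz inequality yields
$$\log z_n\ge\log z_{n_1}+\log z_{n_2}-O(\log^2n),\tag{4}$$
with a constant depending only on $q$. A sequence $u_n$ that is superadditive up to a nondecreasing error $g(n)$, with $\sum g(n)/n^2<\infty$, has a limit $\lim u_n/n\in(-\infty,\infty]$ [13]. This proves claim 1.

There are $e^{O(n\log n)}$ choices of a labeling and a set $B$ with $|B|\le Cn$. Each has probability at most $q^{\binom n2-Cn}$. For each, Hoeffding's inequality bounds by $2e^{-n^{4/3}}$ the conditional probability that the number of forward synapses deviates from $p\binom n2$ by $n^{5/3}$. Dividing by $P_n$ and using claim 2 proves claim 3. ∎

Thus a typical stable network keeps the original density of synapses in one direction and has almost none in the other. The next examples show that conditions on the weights are needed. Both take $s_j\equiv1$.

**Example IV.9 (Discrete weights).** Let $\nu$ be uniform on $\{\pm1\}$. Then $W$ is skew-symmetric, and so $I-W\in\mathcal P$, with probability $(q^2+p^2/2)^{\binom n2}$. This violates Theorem IV.7 when $p>2/3$. □

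**Example IV.10 (Unbounded weights).** Let $\nu$ be a log-normal law with a uniformly random sign. Identify the $n=2^r$ nodes with the leaves of a binary tree, from left to right. Put $M_t=2^{(t+4)^2}$. If the last common ancestor of $i\ne j$ has depth $t\ge0$, set $\bar w_{ij}=\operatorname{sgn}(i-j)M_t$.

At most $2^{-t}n^2$ entries have depth $t$. Each lies within $1/2$ of $\bar w_{ij}$ with probability at least $p\,e^{-O((t+1)^4)}$. So all entries do with probability at least $p^{n^2}e^{-Cn^2}$, where $C$ is independent of $p$. We show that $I-W\in\mathcal P$ on this event, which violates Theorem IV.7 for small $q$.

Otherwise, take $x$ from Lemma II.2 with $\|x\|_1=1$. Skew-symmetry of $\bar W$ gives $\|x\|_2^2\le1/2$. The numbers $x_i(\bar Wx)_i$ sum to zero and are at least $-|x_i|/2$, so their moduli sum to at most $1$.

Let $\alpha,\alpha'$ be the sums of $x$ below the two children of a vertex of depth $t$. Summing $x_i(\bar Wx)_i$ below the first child gives
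$$|\alpha|\,\big(M_t|\alpha'|-M_{t-1}\big)\le1.$$
Hence $\min(|\alpha|,|\alpha'|)\le4^{-t-3}$. Descend from the root, always entering a child whose sum has the larger modulus. From depth $t$ to depth $t+1$, the moduli of the subtree sums off this path increase in total by at most $2^{t+1}4^{-t-3}$. These increments add up to at most $1/16$. So some $|x_i|\ge15/16$, contradicting $\|x\|_2^2\le1/2$. □

## V. The Capacity of Selective Inhibition

**Theorem V.1 (Capacity).** Let Assumption 1 hold, let $\mathcal C$ be a stability class, and put
$$k_*=2\log_{1/q}(\lambda_{\mathcal C}\,n)+1.$$
For every $\epsilon>0$, with high probability,
$$\lfloor k_*-\epsilon\rfloor\le\kappa_{\mathcal C}(W)\le\lfloor k_*+\epsilon\rfloor .$$
Moreover, there is $C$ such that $|\kappa_{\rm GES}(W)-2\log_{1/q}n|\le C$ with high probability.

*Proof.* The last claim follows from the first and (2).

*Upper bound.* By Theorem IV.8, for large $n$ and all $k>k_*+\epsilon$,
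$$\binom nkP_k\le\big(\lambda_{\mathcal C}\,n\,q^{(k-1)/2}e^{o(1)}\big)^k\le q^{\epsilon k/4}.$$
The sum over these $k$ tends to zero.

*Lower bound.* Put $k=\lfloor k_*-\epsilon\rfloor$, $L=\lfloor k^{1/3}\rfloor$ and $g=\lceil\log^2k\rceil$. Write $k=\sum_bL_b$ with $L\le L_b\le2L$. Consider sequences $\pi$ of disjoint node sets, called blocks, of sizes $L_b$. Let $X_b$ be the union of the first $b$ blocks.

Call $\pi$ a *cascade* if the submatrix on each block is in $\mathcal C$ and no synapse runs from a later block to an earlier one. The union of a cascade gives a $k$-node subnetwork in $\mathcal C$. The expected number of cascades is
$$N=\frac{n!}{(n-k)!}\,q^{\binom k2}\prod_bz_{L_b}\ge q^{-\epsilon k/2}e^{o(k)} .$$

Call $\pi$ *rigid* if, for each $b$, every $g$-subset of $X_b$ sends a synapse to every $g$-set of nodes from later blocks. Rigidity is independent of being a cascade and fails with probability at most $k^{2g+1}q^{g^2}=o(1)$. So the expected number of rigid cascades is $(1-o(1))N$.

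By the second moment method, it suffices to show the following. Given that $\pi$ is a rigid cascade, the expected number of cascades $\pi'$ is at most $(1+o(1))N$. Let $t$ be the number of nodes shared by $\pi$ and $\pi'$. The case $t=0$ contributes at most $N$.

Suppose $1\le t\le k-k^{3/4}$. At most a fraction $(k^2/n)^t$ of all $\pi'$ have this overlap. Drop the constraints on synapses between shared nodes and those on blocks that contain a shared node. The remaining constraints are independent of the conditioning. As $P_{L_b}\ge q^{2L^2}$, dropping constraints multiplies the probability by at most $q^{-\binom t2-2L^2t}$. Since $q^{-k/2}=O(n)$, the contribution is at most
$$N\big(O(k^2)\,q^{(k-t)/2-2L^2}\big)^t .$$
These terms sum to $o(N)$.

Finally, suppose $d=k-t<k^{3/4}$. If $\pi'$ is a cascade, no synapse runs from the shared nodes of $X_b\setminus X_b'$ to the shared nodes of $X_b'\setminus X_b$. Rigidity forces
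$$|X_b\setminus X_b'|=|X_b'\setminus X_b|<d+g.$$
There are at most $k/L$ blocks, so the number of possible $\pi'$ is at most
$$n^d(2k+1)^{2(d+g)k/L}=n^de^{o(k)(d+1)}.$$
Each requires at least $d(t-2L)$ synapses between new and shared nodes to be absent. This has conditional probability at most $q^{d(k-o(k))}$. Since $nq^k=O(q^{k/2})$, the sum over $d$ is $e^{o(k)}=o(N)$. ∎

**Remark V.2 (Effect of weakening the synapses).** For $p=0.2$, the capacity is $(8.96\ldots)\ln n+O(1)$ for every law allowed by Assumption 1. The additive constant does depend on the weights. Suppose all weights have modulus at most $1/L$. Then every $L$-node network satisfies the four matrix conditions of Section II, so $z_L=q^{-\binom L2}/L!$ for these classes. Iterating (4) with $n_1=n_2$ gives
$$2\log_{1/q}\lambda_{\mathcal C}\ge L-O(\log L),$$
with a constant depending only on $q$. Weakening all synapses can therefore add as many nodes as desired, but it never changes the coefficient of $\log n$. □

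## VI. Conclusions

Under Assumption 1, a large stable network is typically a dense feedforward hierarchy with at most linearly many exceptions. Selective inhibition can keep logarithmically many populations active. Allowing recurrence adds only a bounded number to what acyclic subnetworks already provide.

The results are asymptotic, and our upper bound on $\lambda_{\mathcal C}$ is not numerically useful because it passes through the regularity lemma. We have not treated fully connected networks, self-connections, or untruncated log-normal weights under Dale's law. Example IV.10 shows that the last case would require an argument that uses the sign constraints.

## Appendix A. Additional Lemmas and Proofs

Color the ordered pairs of distinct nodes with $Q$ colors. A pair of disjoint node sets is *$\theta$-regular* if passing to subsets of relative size at least $\theta$ changes the density of each color by at most $\theta$. We use the standard multicolor, directed forms of the regularity and counting lemmas [14], [15]:

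- For all $\theta,Q$ there is $R$ such that, for large $n$, every coloring admits a partition into $r\in[1/\theta,R]$ parts with sizes differing by at most one and at most $\theta r^2$ irregular pairs.
- For all $k,\gamma$, the following holds if $\theta$ is small enough. Given $k$ large, pairwise $\theta$-regular parts and a color of density at least $\gamma$ for each unordered pair (in one orientation), one can choose a node from each part realizing all these colors.

*Proof of Lemma IV.2.* Assume $\epsilon\le1$. Choose $\delta$ with $(2M\delta)^{\epsilon/8}\le e^{-K-1}$ and put $h=\epsilon\delta/64$. Round each weight down to a multiple $\hat w_{ij}$ of $h$, and color $(i,j)$ by $(\hat w_{ij},\hat w_{ji})$. Let $Q$ be the number of colors and $\gamma=\epsilon/(8Q)$. Choose $k$ large, then $\theta$ small, and take a regular partition $V_1,\dots,V_r$.

The *palette* of $(a,b)$ consists of the colors with density at least $\gamma$ on $V_a\times V_b$. Call $(a,b)$ *flexible* if its palette contains $(u,z)$ and $(u',z)$ with $u-u'\ge\delta$. Call a synapse $w_{ij}$, with $i\in V_a$, $j\in V_b$ and $a\ne b$, *pinned* if its color is in the palette and $(a,b)$ is not flexible.

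Given the partition, the palettes and $w_{ji}$, a pinned weight lies in a prescribed interval of length $2\delta$. If $\epsilon n^2/4$ synapses are pinned, half of them lie on one side of the diagonal. Condition on the other side and take a union bound over partitions, palettes and sets of synapses. This event has probability at most
$$e^{O(n)}2^{n^2}(2M\delta)^{\epsilon n^2/8}\le e^{-Kn^2}.$$
We show that $I-W\notin\mathcal P$ outside it.

At most $\epsilon n^2/2$ synapses are pinned, lie inside a part, or have a color outside their palette. Since $\phi\ge\epsilon n^2$, every ordering of the parts has at least $\epsilon r^2/4$ flexible pairs $(a,b)$ with $a$ before $b$. Hence there is a nonempty family of parts in which every $a$ has at least $\epsilon r/4$ partners $b$ with $(a,b)$ flexible. Otherwise, repeatedly removing a part with fewer partners would produce an ordering violating this bound.

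Draw $k$ parts independently from this family, and give each pair to one of its two members by a fair coin. For large $k$ and small $\theta$, Hoeffding's inequality and a union bound give an outcome with two properties. The parts are distinct and pairwise regular. Each $a$ owns at least $\epsilon k/16$ pairs with $(a,b)$ flexible.

Define $k\times k$ matrices $\bar W$ and $\Delta$ with zero diagonal as follows. For each of these owned flexible pairs, set
$$\bar w_{ab}=\frac{u+u'}2,\qquad\Delta_{ab}=\frac{u-u'}2,\qquad\bar w_{ba}=z,\qquad\Delta_{ba}=0.$$
For every other pair, let $(\bar w_{ab},\bar w_{ba})$ be any palette color and set $\Delta_{ab}=\Delta_{ba}=0$. Each row of $\Delta$ sums to at least $2hk$.

Hoeffding's inequality for random signs gives $x\in\{\pm1\}^k$ with $\|\bar Wx\|_\infty\le k^{2/3}$. The counting lemma gives a $k$-set $X$ whose rounded weights are $\bar w_{ab}+\Delta_{ab}x_ax_b$. For each $a$,
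$$x_a(W_Xx)_a\ge2hk-hk-k^{2/3}\ge1 ,$$
and Lemma II.2 applies. ∎

*Proof of Lemma IV.4.* Let $\Delta=a_{ij}a_{i'j'}-a_{ij'}a_{i'j}$. The entries $a_{ij},a_{i'j'}$ are independent with law $\nu$. Distinguishing whether $|a_{ij}|\le t$ gives
$$\mathbb P_B(|\Delta|\le t^2)\le4Mt.\tag{5}$$

Condition on all entries among the four endpoints, with $\Delta\neq0$. Set $y_i=1$ and $y_{i'}=-1$. The heads receive nothing from $Z$, so we can solve for $y_j,y_{j'}=O(1/|\Delta|)$ that make their fields $s_i$ and $-s_{i'}$. Both heads are then sustained. It remains to find sustained outputs on $Z$ that send to $j$ and $j'$ fields of prescribed signs and modulus at least $C/|\Delta|$, for a suitable constant $C$.

Let $a_t,a'_t$ be independent with law $\mu$. The sum $Y=\sum_tc_t(a_t-a_t')$ is symmetric, with $\mathbb EY^2$ a fixed positive multiple of $\|c\|_2^2$ and $\mathbb EY^4=O(\|c\|_2^4)$. By the Paley–Zygmund inequality, there is $\gamma>0$ such that
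$$\mathbb P(\pm Y\ge\gamma\|c\|_2)\ge\gamma\quad\text{for every }c\text{ and either sign}.\tag{6}$$

Split $Z$ into $h$ groups of $h$ nodes. Within one group, we build *couples* of nodes with outputs $\pm c_t$, starting from the couple $(i,i')$ with $c_0=1$. Let $c$ be the vector of existing amplitudes. Scan the group in increasing order, revealing one row at a time, and let $Y_u$ be the field that $u$ receives from the existing couples.

Accept the first $u$ with $s_uY_u\ge\gamma\|c\|_2$. Then accept the next $u'$ with $s_{u'}Y_{u'}\le-\gamma\|c\|_2$ and $a_{u'u}=0$. Give them outputs $\gamma\|c\|_2$ and $-\gamma\|c\|_2$, and repeat. Rejected nodes have output zero. Accepted nodes remain sustained, since they receive nothing from later nodes.

By (6), each scanned node is accepted with conditional probability at least $\gamma q$. Each couple multiplies $\|c\|_2^2$ by $1+\gamma^2$. By Markov's inequality, the group yields $\lfloor\gamma qh/4\rfloor$ new couples with probability at least $1/2$. Now apply (6) to rows $j$ and $j'$ on the new couples. With probability at least $\gamma^2/2$ in all, the group sends fields of the prescribed signs and modulus at least $e^{c_1h}$, for some constant $c_1>0$.

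Different groups use disjoint entries. One successful group suffices, with all other outputs on $Z$ set to zero. The test is therefore passed with probability at most
$$(1-\gamma^2/2)^h+\mathbb P_B(|\Delta|\le Ce^{-c_1h}),$$
and (5) completes the proof. ∎

*Proof of Lemma IV.5.* Associate planar points to the nodes of $Z$:
$$z_u=s_u(a_{ui},a_{ui'})\quad(u\in U\cup U'),\qquad z_v=(a_{iv},a_{i'v})\quad(v\in V\cup V').$$
Choose $\delta>0$ with $2(8M\delta)^{1/2}\le e^{-K-1}$.

There are $O(1/\delta)$ lines through the origin such that, within the disc of radius $2M$, the $\delta$-neighborhood of any line through the origin lies in the $2\delta$-neighborhood of one of them. Fix one of these lines. Its unit normal has a coordinate of modulus at least $1/2$; say it is the first, the other case using $U',V'$ instead. Independently for each node of $U\cup V$, the probability that its spoke is nonzero and its point is within $2\delta$ of the line is at most $8M\delta$.

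Consequently, outside an event of probability $O(1/\delta)2^k(8M\delta)^{k/2}\le e^{-Kk}/2$, either some spoke vanishes or the following holds. For every line through the origin, at least $k/2$ points $z_u$ and at least $k/2$ points $z_v$ are at distance at least $\delta$ from it. Condition on all entries involving $i$ or $i'$, and assume this property.

Partition the plane into squares whose side is small in terms of $\delta$ and $M$. By pigeonhole, some square contains a set $Z_1$ of $\Omega(k)$ nodes $u$ with $\|z_u\|_2\ge\delta$. Let $z^1$ be one of their points. Another square contains a set $Z_2$ of $\Omega(k)$ nodes $u$ whose points are at distance at least $\delta$ from the line through $z^1$. Let $z^2$ be one of these points, so $|\det(z^1,z^2)|\ge\delta^2$. Obtain $Z_3,Z_4\subseteq V\cup V'$ and $z^3,z^4$ in the same way.

Choose $(y_i,y_{i'})$ to have inner product $2$ with $z^1$ and $-2$ with $z^2$. Its norm is $O(M/\delta^2)$. As the squares are small, the field from $i,i'$, multiplied by $s_u$, is at least $1$ on $Z_1$ and at most $-1$ on $Z_2$.

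Let $\sigma,\sigma'$ be the signs of $s_iy_i$ and $s_{i'}y_{i'}$, chosen arbitrarily if zero. Solve
$$\alpha_3z^3+\alpha_4z^4=2(\sigma,\sigma').$$
Again $\alpha_3,\alpha_4=O(M/\delta^2)$. Replacing $z^3,z^4$ by other points of their squares changes each coordinate of the left side by at most $1$.

Fix a set $\Lambda$ of positive $\nu$-measure, of constant sign and bounded away from zero. Take $L$ nodes from each of $Z_1,\dots,Z_4$, and give them outputs $1$, $-1$, $\alpha_3\sqrt L$, $\alpha_4\sqrt L$, respectively. Consider the following event. Each chosen node of $Z_3\cup Z_4$ receives entries in $\Lambda$ from all chosen nodes of $Z_1$, or from all chosen nodes of $Z_2$, whichever gives its field the sign it needs. All other entries among the chosen nodes vanish.

On this event every node is sustained, provided $L$ is a large constant independent of $k$:

- The chosen nodes of $Z_1\cup Z_2$ receive only from $i$ and $i'$.
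- The chosen nodes of $Z_3\cup Z_4$ have fields of the correct sign and of order $L$, against outputs $O(\sqrt L)$.
- The fields at $i$ and $i'$, multiplied by $\sigma$ and $\sigma'$, are at least $L^{3/2}-O(L)$.

The event has probability bounded below independently of $k$, because $Z_1\cup Z_2<Z_3\cup Z_4$. There are $\Omega(k^{4L})$ choices of the $4L$ nodes, and each shares a pair with $O(k^{4L-2})$ others. We can thus select $\Omega(k^2)$ choices with no pair in common, and their events are independent. They all fail with probability $e^{-\Omega(k^2)}\le e^{-Kk}/2$ for large $k$. ∎
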